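\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Aud}{\mathrm{Aud}}
\newcommand{\one}{\mathbf{1}}

\title{Only Two Ways to Audit a Black Box Classifier\\ for Multi-Differential Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor who observes a classifier's decisions has two ways to establish disparate treatment. It can reconstruct the classifier. It can also learn how the sensitive attribute depends on the features, rebalance the data, and search for a harmed sub-population by agnostic learning. We prove that there is no third efficient way. Take any classes of deterministic classifiers, propensity scores and sub-populations that satisfy mild closure conditions. Up to polynomials, the circuit complexity of a distribution-free audit equals that of the cheaper of the two approaches. The lower bound uses no hardness assumption. It applies even to a yes/no test that only separates a perfectly fair classifier from an unfair one. The result extends the equivalence between auditing and agnostic learning to unbalanced data and restricted classifiers. It also gives a computational converse to the double robustness principle of causal inference.
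\end{abstract}

\section{Introduction}

A difference in outcomes between two demographic groups does not show that a classifier treats them differently, because the groups may differ in legitimate features. Equal aggregate outcomes do not show fairness either, because the harm may be confined to a sub-population. An audit for disparate treatment has to deal with both problems, often with nothing but a record of past decisions.

Gitiaux and Rangwala \cite{GR} formalized this task as auditing for multi-differential fairness. Their auditor, \textbf{mdfa}, reweights the data so that the two groups have the same distribution of features, and then calls an agnostic learner. For data that is already balanced, and classifiers that are arbitrary, they show that the call to the learner is necessary.

Most audits take place outside that setting. The data is unbalanced, and the auditor often knows what kind of model is in the box, such as a decision tree or a small neural network. This leaves room for shortcuts. Can the data be balanced without learning the propensity score, that is, the probability of the sensitive attribute given the features? Does knowing the type of model help when models of that type are too hard to learn? Can structure in the classifier and structure in the population be useful together when neither is useful alone?

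We show that, as far as polynomial complexity is concerned, all three answers are negative. For deterministic classifiers our main theorem reads
\[
\text{auditing}\;\approx\;\min\left\{\begin{array}{c}\text{learning the}\\ \text{classifier}\end{array},\;
\begin{array}{c}\text{learning the}\\ \text{propensity}\end{array}+
\begin{array}{c}\text{agnostically learning}\\ \text{the sub-populations}\end{array}\right\}.
\]
Each term is a circuit complexity, and $\approx$ is polynomial equivalence.

Our contributions are as follows:
\begin{itemize}
\item We prove this equivalence for every triple of classes satisfying the assumptions of Section \ref{sec:def} (Theorem \ref{thm:main}). For randomized classifiers the same bounds hold, except that the classifier's learner in the lower bound receives two outcomes per individual.
\item We deduce that detecting discrimination is as hard as describing its victims and measuring the harm (Corollary \ref{cor:dich}).
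\item We show that an efficient test of conditional independence with power against average effects yields an efficient learner for the propensity or for the outcome (Section \ref{sec:dr}).
\item We show that decision trees and DNF formulas can be audited efficiently over intersectional groups only if they can be reconstructed efficiently, even on balanced data (Corollary \ref{cor:union}).
\end{itemize}

\paragraph{Related Work}
Three lines of work are relevant. The first ties auditing to agnostic learning \cite{KNRW,HKRR,GR}, with distribution-specific versions in \cite{HHJ}. These lower bounds write an arbitrary labeling into the classifier or the data. They do not determine the cost for a given class of classifiers, nor the cost of adjusting for imbalance. Yan and Zhang \cite{YZ} compare auditing with model reconstruction, in terms of the number of queries needed to estimate demographic parity.

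The second is adjustment for confounding. Without restrictions it is statistically impossible \cite{RR,SP}. Doubly robust estimators succeed when either the propensity or the outcome regression is estimated consistently \cite{RRZ,DML}. Structure-agnostic lower bounds \cite{BKW,GYCF,HS} give the best statistical error attainable from learners of a prescribed accuracy. They do not rule out an efficient method tailored to two particular classes that are hard to learn. Hu and Peale \cite{HP} show that tasks involving two classes can be much easier than learning either one, so a converse to double robustness is not automatic.

The third supplies our tools. Vadhan \cite{Vad} and Kothari and Livni \cite{KL} turn algorithms that tell structured labels from random ones into learners, using Yao's hybrid argument \cite{Yao}. Our Lemma \ref{lem:strat} combines their idea with split-and-merge boosting \cite{MM,GKRSW}; see also \cite{CDV}. The use of hard learning problems to hide information goes back to \cite{BFKL}. Extracting advice from an either-or guarantee is in the spirit of \cite{Ko}, and we sparsify mixed strategies as in \cite{LY}. To our knowledge, the reductions in Lemmas \ref{lem:transfer} and \ref{lem:gadget} and the resulting characterization are new.

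\section{Multi-Differential Fairness and the Cost of an Audit}\label{sec:def}

\paragraph{Preliminary}
Features lie in $\X_n=\{0,1\}^n$. For each $n$ the auditor is given three non-empty classes:
\begin{itemize}
\item a class $\F_n$ of classifiers $\X_n\to[0,1]$;
\item a class $\Pi_n$ of propensities $\X_n\to[0,1]$;
\item a collection $\C_n$ of sub-populations $G\subseteq\X_n$, which includes $\X_n$.
\end{itemize}
An \emph{instance} consists of an arbitrary distribution $P$ on $\X_n$, a propensity $\pi\in\Pi_n$, and two functions $f_0,f_1\in\F_n$. The auditor observes independent examples $(X,S,Y)$, where
\[
X\sim P,\qquad S\mid X\sim\Ber(\pi(X)),\qquad Y\mid X,S\sim\Ber(f_S(X)).
\]
Here $S$ is the sensitive attribute and $Y$ is the outcome. The class $\F$ is \emph{deterministic} if its members take values in $\{0,1\}$.

\paragraph{Assumptions}
The first assumption says that features can be ignored. It holds for halfspaces, conjunctions, trees, neural networks and the other usual classes.

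\begin{assumption}\label{as:pad}
If $g\in\F_n$, then each of the three functions $(x^1,x^2,x^3)\mapsto g(x^j)$ on $\X_{3n}$ belongs to $\F_{3n}$. The same holds for $\Pi$, and for the indicators of the sets in $\C$.
\end{assumption}

The second asks for overlap, and for a propensity model that allows the sensitive attribute to be randomly misreported. Its last condition is automatic for convex classes.

\begin{assumption}\label{as:prop}
There is a constant $\eta\in(0,1/4]$ such that all propensities take values in $[\eta,1-\eta]$. The class $\Pi_n$ contains the constants in $[1/4,3/4]$. If $\pi\in\Pi_n$, then $1/4+\pi/2\in\Pi_n$.
\end{assumption}

\subsection{Detectors and Auditors}
Following \cite{GR}, give weight $(1-\pi)/\pi$ to individuals with $S=1$ and weight one to the others. The two groups then have the same distribution of features. The weighted mass of individuals in $G$ with $S=s$ and $Y=1$ is
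\[
A_s(G)=E[\one_G(X)(1-\pi(X))f_s(X)].
\]
The violation of multi-differential fairness on $G$ is $\delta(G)=\ln(A_1(G)/A_0(G))$. For $\lambda\in[0,1]$ let
\[
V_\lambda(G)=\lambda A_1(G)-(1-\lambda)A_0(G).
\]
With $\lambda=1/(1+e^{\delta})$, we have $V_\lambda(G)>0$ exactly when $\delta(G)>\delta$. Like the unfairness certificates of \cite{GR}, $V_\lambda$ accounts for both the size of a group and the severity of its treatment.

An instance is \emph{fair} if $f_0=f_1$. It is \emph{$\epsilon$-unfair} if $A_1(G)-A_0(G)\ge\epsilon$ for some $G\in\C_n$.

\paragraph{Model of Computation}
Algorithms are randomized Boolean circuits that read independent examples. Size includes input bits, so it bounds the number of examples. Hypotheses and sub-populations are output as circuits and need not belong to the given classes. We write $a\preceq b$ if $a\le(2nb/\epsilon)^{C}$ for a constant $C$ that depends only on $\eta$. Real numbers and biased coins are implemented with logarithmically many bits, and we omit the negligible rounding errors.

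\begin{defn}[Detection]
An $\epsilon$-detector outputs $0$ on every fair instance and $1$ on every $\epsilon$-unfair instance, each with probability at least $2/3$. $\Det(n,\epsilon)$ is the least size of an $\epsilon$-detector.
\end{defn}

\begin{defn}[Auditing]
$\Aud(n,\epsilon)$ is the least $M$ such that, for each $\lambda\in[0,1]$, some circuit of size at most $M$ does the following. On every instance, with probability at least $2/3$, it outputs a set $\hat G$ and a number $\hat v$ with
\[
V_\lambda(\hat G)\ge\max_{G\in\C_n}V_\lambda(G)-\epsilon
\qquad\text{and}\qquad|\hat v-V_\lambda(\hat G)|\le\epsilon .
\]
\end{defn}

\subsection{Learners}
Each quantity below is the least size of a circuit that succeeds with probability at least $2/3$ under every distribution of $X$.
\begin{itemize}
\item $L_\F(n,\epsilon)$: given examples $(X,Z)$ with $Z\mid X\sim\Ber(g(X))$ for an unknown $g\in\F_n$, output $h:\X_n\to[0,1]$ with $E(h(X)-g(X))^2\le\epsilon$. This is the model of \cite{KS}. We define $L_\Pi(n,\epsilon)$ in the same way.
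\item $L^{(2)}_\F(n,\epsilon)$: the same task, when each $X$ comes with two conditionally independent labels.
\item $L_\C(n,\epsilon)$: given examples $(X,Z)$ from any distribution on $\X_n\times\{0,1\}$, output a Boolean $h$ with $\Pr[h(X)\ne Z]\le\min_{G\in\C_n}\Pr[\one_G(X)\ne Z]+\epsilon$. This is agnostic learning \cite{KSS}.
\end{itemize}
For deterministic $\F$ the second label repeats the first. Then $L_\F$ and $L_\F^{(2)}$ agree up to a constant factor, and both measure ordinary PAC learning.

\section{Fairness Diagnostics: A Dichotomy}

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{as:pad} and \ref{as:prop} hold, and let $c=\eta^2/32$. For all $n$ and all $\epsilon\in(0,1)$:
\begin{enumerate}[(i)]
\item $\Det(n,\epsilon)\preceq\Aud(n,\epsilon/8)$;
\item $\Aud(n,\epsilon)\preceq\min\{L_\F(n,c\epsilon^2),\;L_\Pi(n,c\epsilon^2)+L_\C(n,c\epsilon^2)\}$;
\item $\min\{L^{(2)}_\F(n,\epsilon),\;L_\Pi(n,\epsilon)+L_\C(n,\epsilon)\}\preceq\Det(3n,c\epsilon^2)$.
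\end{enumerate}
\end{thm}

Parts (i) and (ii) are routine, and part (iii) is the main result. Chaining the three parts gives the following.

\begin{cor}\label{cor:dich}
Under the same assumptions, let $\F$ be deterministic. If one of
\[
\Det,\qquad\Aud,\qquad\min\{L_\F,\;L_\Pi+L_\C\}
\]
is bounded by a polynomial in $n$ and $1/\epsilon$, then all three are.
\end{cor}

The minimum is taken separately at each $(n,\epsilon)$. The same chain gives the corresponding statement for quasi-polynomial size. All reductions use the given circuits as black boxes, so the theorem also covers auditors with access to an oracle.

We prove part (iii) in three steps, which share one notion. For a distribution $D$ of features and labels, let $D^\perp$ be the product of the feature marginal and the label marginal.

\begin{defn}[Exposure]
A list of circuits \emph{exposes} $D$ if, for some circuit in the list, the probabilities of outputting $1$ on independent examples from $D$ and from $D^\perp$ differ by at least $1/10$. The size of a list is the total size of its circuits.
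\end{defn}

\subsection{Reduction to an Unrestricted Black Box}
An \emph{unrestricted instance} is defined like an instance, except that $f_0,f_1$ are replaced by arbitrary functions $\mu_0,\mu_1:\X_n\to[0,1]$. Its propensity still lies in $\Pi_n$.

An \emph{$\epsilon$-carrier} is the law of $(U,(Z,Z'))$, where $U$ has any distribution $Q$ on $\X_n$, and $Z,Z'$ are conditionally independent $\Ber(g(U))$ labels for some $g\in\F_n$ with $\Var_Q(g)\ge\epsilon$.

\begin{lem}\label{lem:transfer}
Let $\epsilon\in(0,1)$ and $M=\Det(3n,\epsilon^2)$. At least one of the following holds.
\begin{enumerate}[(A)]
\item Some circuit of size $\preceq M$ is an $\epsilon$-detector for all unrestricted instances on $\X_n$.
\item Some circuit of size $\preceq M$ exposes every $\epsilon$-carrier.
\end{enumerate}
\end{lem}

The idea is to store an individual's two potential outcomes in two extra blocks of features, drawn from a carrier. The function $g$ reads the outcomes back, so an arbitrary treatment becomes a classifier in $\F$. We then replace the extra blocks by decoys that store nothing. If the detector remains correct, it did not need to know $\F$. If it fails, it is sensitive to the relation between $U$ and $g(U)$. The minimax theorem makes one of these alternatives hold for all inputs at once. This is the only non-uniform step of the reduction.

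\subsection{Unbalanced Data and Sub-populations}

\begin{lem}\label{lem:gadget}
In case (A) of Lemma \ref{lem:transfer}, a list of size $\preceq M$ exposes every distribution of $(X,Z)$ on $\X_n\times\{0,1\}$ that satisfies one of the following:
\begin{enumerate}[(i)]
\item $Z\mid X\sim\Ber(\pi(X))$ for some $\pi\in\Pi_n$ with $\Var(\pi(X))\ge16\epsilon$;
\item $\Cov(\one_G(X),Z)\ge2\epsilon$ for some $G\in\C_n$.
\end{enumerate}
\end{lem}

For (i) we need an outcome that depends on the unknown propensity, although we see only one label per individual. We get one by randomizing the sensitive attribute and letting the outcome record whether it was randomized. By Bayes' rule, the probability of this outcome is inversely proportional to the new propensity. Convexity of $1/x$ then turns any variance in the propensity into a disparity.

\subsection{Reduction to Learning}
The conditions in the two lemmas place no restriction on the distribution of features, so they can be applied inside any stratum of the population. The next lemma finds strata in which almost nothing is left to expose.

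\begin{lem}\label{lem:strat}
Let $\Lambda$ be a set of at most four labels, let $\mathcal R$ be a list of size $M$, and let $\epsilon\in(0,1)$. Some circuit of size $\preceq M$ has the following property. Given examples from any $D$ on $\X_n\times\Lambda$, it outputs a circuit $\phi$ on $\X_n$ with at most $k\preceq M$ values. With probability at least $0.9$, the strata $\{\phi=j\}$ whose conditional distribution is exposed by $\mathcal R$ have total mass at most $\epsilon$.
\end{lem}

\begin{algorithm}[h]
\caption{Stratification}\label{alg}
\textbf{Input:} examples from $D$, a list $\mathcal R$ of size $M$, parameters $\tau,N,\zeta$
\begin{algorithmic}[1]
\STATE Let $\phi_0$ be constant.
\FOR{$t=0,\dots,\tau-1$}
\STATE Draw $N$ fresh examples.
\FOR{each stratum $j$ of $\phi_t$ that receives at least $2M$ of them}
\STATE Let $D_j$ be the conditional distribution on the stratum.
\STATE Choose uniformly $R\in\mathcal R$, an example slot $i$ of $R$, and $z\in\Lambda$.
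\STATE Fill the slots before $i$ from $D_j$ and those after $i$ from $D_j^\perp$. Fix the coins of $R$ at random.
\STATE Let $h(x)$ be the output of $R$ with $(x,z)$ in slot $i$. Split the stratum by $h$.
\ENDFOR
\STATE From $N$ fresh examples, compute the vector of label frequencies in each resulting cell (zero if the cell receives no example).
\STATE Let $\phi_{t+1}(x)$ be the vector of the cell of $x$, rounded down to multiples of $\zeta$.
\ENDFOR
\STATE \textbf{Return} $\phi_t$ for a uniformly random $t\in\{0,\dots,\tau-1\}$.
\end{algorithmic}
\end{algorithm}

In case (B), the classifier is nearly constant on most strata, so it has been learned. In case (A) the same holds for the propensity. For arbitrary labels in case (A), no group in $\C_n$ predicts them much better than a constant on most strata, which gives agnostic learning.

\subsection{Worst-Case Violation}
Either approach in Theorem \ref{thm:main}(ii) also matches the worst-case violation sought in \cite{GR}, by a standard Lagrangian argument. Amplify the confidence of the learners and run the audit for every $\lambda$ in a grid of mesh $\epsilon$. Fix $G\in\C_n$. For every $\lambda\in[0,1]$, the set $\hat G$ returned at the nearest grid point satisfies
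\[
\lambda\big(A_1(\hat G)-A_1(G)\big)+(1-\lambda)\big(A_0(G)-A_0(\hat G)\big)\ge-3\epsilon .
\]
By the minimax theorem, some mixture of the returned sets has $A_1\ge A_1(G)-3\epsilon$ and $A_0\le A_0(G)+3\epsilon$. If $A_0(G),A_1(G)\ge\alpha\ge6\epsilon$, the violation on this mixture is at least $\delta(G)-O(\epsilon/\alpha)$.

\section{Case Studies}
Assumptions \ref{as:pad} and \ref{as:prop} remain in force, and \emph{efficient} means of size polynomial in $n$ and $1/\epsilon$.

\subsection{Arbitrary, Linear and Rule-Based Classifiers}

\paragraph{Arbitrary Classifiers}
Let $\F_n$ contain all Boolean functions. For small $\epsilon$, learning it takes $\Omega(2^n)$ examples, and every class can be learned in size polynomial in $2^n/\epsilon$. The first approach therefore never helps. Efficient auditing is possible exactly when $\Pi$ is efficiently learnable and $\C$ is efficiently agnostically learnable. Balancing methods that avoid estimating the propensity, such as the kernel matching in \textbf{mdfa}, may reduce variance. They cannot give a valid efficient audit over a propensity class that is hard to learn.

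\paragraph{Linear Classifiers}
Halfspaces are PAC learnable by linear programming \cite{BEHW}. If $f_0$ and $f_1$ are halfspaces in the audited features, auditing is efficient for every $\Pi$ and every $\C$.

\paragraph{Rule-Based Classifiers}
When the classifier is built from the audited groups, the second approach gives nothing beyond the first.

\begin{cor}\label{cor:union}
Suppose every member of $\F_n$ is the indicator of a union of at most $r(n)$ sets in $\C_n$, where $r$ is a polynomial. Then efficient detection is possible if and only if $\F$ is efficiently PAC learnable.
\end{cor}

This covers polynomial-size decision trees and DNF formulas audited over conjunctions, and unions of halfspaces audited over halfspaces. It holds even if $\Pi$ contains only constants. Conditional hardness results for learning these classes, such as \cite{KlSh,DV}, thus become hardness results for auditing, provided their assumptions are made against circuits.

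\subsection{A Converse to Double Robustness}\label{sec:dr}
Take $\C_n=\{\X_n\}$ and read $S$ as a treatment. Fair instances satisfy $Y\perp S\mid X$. Under unconfoundedness, $A_1(\X_n)-A_0(\X_n)$ is $\Pr[S=0]$ times the average effect on the untreated. Any estimator of this effect gives a detector, and so does any conditional independence test with power against it.

By Theorem \ref{thm:main}(iii), an efficient procedure of either kind yields an efficient learner for the propensity, or an efficient two-label learner for the outcome regression. A two-label learner can in particular learn from noise-free values of the regression. The second label can be removed for deterministic outcomes, and also for outcomes with random classification noise.

\begin{lem}\label{lem:rcn}
Let $\F_n=\{(1+a\chi)/2:\chi\in\mathcal H_n,\ a\in[0,1]\}$, where $\mathcal H_n$ is a class of $\pm1$-valued functions. Then $L_\F(n,\epsilon)\preceq L_\F^{(2)}(n,\epsilon/8)$. Consequently Corollary \ref{cor:dich} also holds for this $\F$.
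\end{lem}

Assumption \ref{as:pad} cannot be dropped. Split $\X_n$ into two halves by the first bit. Let the classifiers be arbitrary on the first half and zero on the second. Let the propensities be constant on the first half and arbitrary on the second. Neither class is efficiently learnable, yet comparing the two outcome rates on the first half gives an efficient detector.

\section{Conclusion}
An efficient audit of a deterministic black box for disparate treatment requires the ability to reconstruct the model, or the ability to carry out both steps of the rebalance-then-learn design of \cite{GR}. When a type of model cannot be learned efficiently, disclosing the type does not make an intractable audit tractable.

The characterization is for non-uniform algorithms, arbitrary feature distributions, and output groups that may lie outside $\C$. We have not optimized the polynomial losses. Two questions remain open here: (i) whether a version holds for uniform algorithms; and (ii) whether the second label can be removed for general randomized classifiers.

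\section{Appendix}

\paragraph{Lemma \ref{lem:transfer}}
\begin{proof}
If there is no $\epsilon$-carrier, (B) is vacuous, so assume there is one. By majority vote, take an $\epsilon^2$-detector $T$ on $\X_{3n}$ with size $O(M)$ and error at most $0.01$. Let $m$ be the number of examples it reads.

Consider a carrier given by $(Q,g)$. Put $p=E_Q[g]$ and
\[
q_z=\Pr[Z'=1\mid Z=z]=E[g(U)\mid Z=z].
\]
Since $p(1-p)\ge\Var_Q(g)\ge\epsilon$, each value of $Z$ has probability at least $\epsilon$. Also
\begin{equation}\label{eq:gap}
q_1-q_0=\frac{\Cov(Z,Z')}{\Var(Z)}=\frac{\Var_Q(g)}{p(1-p)}\ge\epsilon .
\end{equation}

Consider also an unrestricted instance $(P,\pi,\mu_0,\mu_1)$ that is either fair ($b=0$) or $\epsilon$-unfair ($b=1$). Its \emph{script} is the random string made of $b$ and $m$ independent copies of $(X,S,Z_0,Z_1)$. Here $X\sim P$, and given $X$ the bits $S,Z_0,Z_1$ are independent with means $\pi(X),\mu_0(X),\mu_1(X)$. Put $J=bS$. For either value of $b$, the triple $(X,S,Z_J)$ is distributed as an example of the instance. For $b=0$ this uses $\mu_0=\mu_1$.

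\emph{Glued examples.} For each tuple of the script and each $j\in\{0,1\}$, independently draw $(U_j,Y_j)$ from the carrier's law of $(U,Z')$ given $Z=Z_j$. The glued example is
\[
\big((X,U_0,U_1),\;S,\;Y_J\big).
\]
We check that it comes from an instance on $\X_{3n}$. Given $X$, the bit $S$ is independent of $(U_0,U_1)$, so the propensity is $\pi(x)$. Since $Z'$ is independent of $Z$ given $U$, the conditional mean of $Y_j$ given $(X,S,Z_0,Z_1,U_0,U_1)$ is $g(U_j)$. The classifier is therefore $f_s(x,u_0,u_1)=g(u_{bs})$. These functions lie in $\Pi_{3n}$ and $\F_{3n}$ by Assumption \ref{as:pad}.

If $b=0$, the glued instance is fair. If $b=1$, let $G$ witness the unfairness of the unrestricted instance, and view it as a member of $\C_{3n}$. We have $E[g(U_j)\mid X]=q_0+(q_1-q_0)\mu_j(X)$. By \eqref{eq:gap}, the glued instance has
\[
A_1(G)-A_0(G)=(q_1-q_0)\,E[\one_G(1-\pi)(\mu_1-\mu_0)]\ge\epsilon^2 .
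\]
In both cases,
\begin{equation}\label{eq:glued}
\Pr[T(\text{glued examples})\ne b]\le0.01 .
\end{equation}

\emph{Decoy examples.} The carrier's \emph{pad} is the random string made of $m$ independent copies of $(U_0',U_1',B_0,B_1)$. These four variables are independent, with $U_j'\sim Q$ and $B_z\sim\Ber(q_z)$. A script and an independent pad determine $m$ decoy examples
\[
\big((X,U_0',U_1'),\;S,\;B_{Z_J}\big).
\]

Scripts and pads range over finite sets. Let $K_1$ be the closed convex hull of the laws of scripts, over all fair or $\epsilon$-unfair unrestricted instances. Let $K_2$ be the closed convex hull of the laws of pads, over all $\epsilon$-carriers. The function
\[
\mathrm{err}(\sigma,\rho)=\Pr[T(\text{decoy examples})\ne b]
\]
is bilinear on the compact convex set $K_1\times K_2$. By the minimax theorem, one of the following two cases occurs.

\emph{Case 1: some $\rho\in K_2$ has $\mathrm{err}(\sigma,\rho)\le0.3$ for all $\sigma\in K_1$.} Given $m$ examples $(X,S,Y)$, draw a pad from $\rho$ and run $T$ on the examples $((X,U_0',U_1'),S,B_Y)$. These have the law of decoy examples. The procedure therefore errs with probability at most $0.3$ on every fair or $\epsilon$-unfair unrestricted instance.

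\emph{Case 2: some $\sigma\in K_1$ has $\mathrm{err}(\sigma,\rho)\ge0.3$ for all $\rho\in K_2$.} For each carrier, the left side of \eqref{eq:glued} is linear in the law of the script, so \eqref{eq:glued} holds for $\sigma$ too.

Given $\lceil200m/\epsilon\rceil$ examples $(U,(Z,Z'))$, draw a script from $\sigma$. For each of its $2m$ bits $Z_j$ in turn, scan forward to the next example with $Z=Z_j$ and set $(U_j,Y_j)=(U,Z')$. If the examples run out, output $0$. Otherwise run $T$ on the tuples $((X,U_0,U_1),S,Y_J)$, and output $1$ exactly when it answers $b$.

Let $D$ be an $\epsilon$-carrier. With an unlimited stream from $D$, the scan produces glued examples and reads at most $2m/\epsilon$ examples in expectation. By Markov's inequality and \eqref{eq:glued}, the procedure outputs $1$ with probability at least $0.98$. With an unlimited stream from $D^\perp$, the scan produces decoy examples. The procedure then outputs $1$ with probability at most $0.7$.

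\emph{Hard-wiring the strategy.} Each procedure is a circuit of size $\preceq M$ with two inputs: a data string of some length $\ell\preceq M$, and an auxiliary string drawn from $\rho$ or $\sigma$. Draw $O(\ell)$ auxiliary strings independently. By Hoeffding's inequality and a union bound over the $2^\ell$ data strings, some outcome of this draw has the following property. For every data string, using a uniformly chosen one of the drawn strings changes the acceptance probability by at most $0.01$. Hard-wire these strings. In Case 1 the error is at most $0.31$, which gives (A). In Case 2 the gap is at least $0.97-0.71>1/10$, which gives (B).
\end{proof}

\paragraph{Lemma \ref{lem:gadget}}
\begin{proof}
Amplify the detector in (A) to a detector $T^*$ with error at most $0.01$, and let $m$ be the number of examples it reads. We give two random maps from $(X,Z)$ to $(X,S,Y)$, each with a parameter $t\in[0,1]$. The list consists of $T^*$ composed with each map, for every multiple $t$ of $1/(100m)$.

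In both maps, moving $t$ to the nearest grid point changes the law of $m$ examples by at most $0.01$ in total variation. It is therefore enough to find a real $t$ for which $D^\perp$ is mapped to a fair instance and $D$ to an $\epsilon$-unfair one. The gap at the nearest grid point is then at least $0.96$.

(i) Generate $S$ as follows:
\begin{itemize}
\item with probability $1/4$, set $S=1$ and $Y=1$;
\item with probability $1/4$, set $S=0$;
\item with probability $1/2$, set $S=Z$, and set $Y=0$ if $Z=1$.
\end{itemize}
Whenever $S=0$, draw $Y\sim\Ber(t)$. Under $D$, this is an unrestricted instance with propensity $\pi'=1/4+\pi/2\in\Pi_n$, and with $\mu_1=1/(4\pi')$ and $\mu_0=t$.

Let $a=E[\pi'(X)]\in[1/4,3/4]$ and take $t=1/(4a)$. Under $D^\perp$ the propensity is the constant $a\in\Pi_n$ and $\mu_1=\mu_0=t$, so the instance is fair. Under $D$,
\begin{align*}
A_1(\X_n)-A_0(\X_n)
&=\frac14E\left[(1-\pi')\left(\frac1{\pi'}-\frac1a\right)\right]
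=\frac14\left(E\left[\frac1{\pi'}\right]-\frac1a\right)\\
&=\frac14E\left[\frac{(\pi'-a)^2}{\pi'a^2}\right]
\ge\frac{\Var(\pi')}4=\frac{\Var(\pi)}{16}\ge\epsilon .
\end{align*}

(ii) Let $S$ be a fair coin. Set $Y=Z$ if $S=1$, and draw $Y\sim\Ber(t)$ otherwise. Take $t=E[Z]$. The propensity is $1/2\in\Pi_n$. Under $D^\perp$ we have $\mu_0=\mu_1=t$. Under $D$,
\[
A_1(G)-A_0(G)=\tfrac12E[\one_G(X)(Z-t)]=\tfrac12\Cov(\one_G(X),Z)\ge\epsilon .\qedhere
\]
\end{proof}

\paragraph{Lemma \ref{lem:strat}}
\begin{proof}
Let $\theta=1/(1600M^3)$. Run Algorithm \ref{alg} with
\[
\frac1\zeta=\left\lceil\frac{20}{\sqrt{\theta\epsilon}}\right\rceil,\quad
k=\left(\frac1\zeta+1\right)^4,\quad
N=\left\lceil\frac{1000Mk}{\theta\epsilon}\right\rceil,\quad
\tau=\left\lceil\frac{50}{\theta\epsilon}\right\rceil .
\]
Each $\phi_t$ has at most $k$ values. One example from $D_j^\perp$ is made from two examples from $D_j$, so $2M$ examples suffice to fill the slots. Each round adds to $\phi_t$ at most $k$ circuits of size $O(M)$ and a table with at most $2k$ entries. The whole algorithm thus has size $\preceq M$.

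Let $I\in\{0,1\}^\Lambda$ be the indicator vector of the label, and define
\[
\Psi(\phi)=E\big\|I-E[I\mid\phi(X)]\big\|^2\in[0,1].
\]
We will use the standard bound $E[1/(N'+1)]\le1/(Nw)$ for $N'\sim\mathrm{Bin}(N,w)$. Fix a round and condition on $\phi_t$. Let $w_j$ be the masses of its strata, and let $\beta_t$ be the total mass of the exposed ones.

\emph{Splitting.} By that bound and Markov's inequality, stratum $j$ receives fewer than $2M$ examples with probability at most $2M/(Nw_j)$. The expected mass of the skipped strata is therefore at most $2Mk/N$. Given their number, the examples in stratum $j$ are independent draws from $D_j$.

Suppose $D_j$ is exposed by a circuit $R$ with $m\le M$ slots. Let $p_i$ be its acceptance probability when the first $i$ slots come from $D_j$ and the rest from $D_j^\perp$. Then $|p_m-p_0|\ge1/10$. Let $R_i(x,z)$ be the random function of slot $i$ obtained by filling the other slots and fixing the coins as in the algorithm. We have
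\[
p_i-p_{i-1}=E\Big[\sum_{z\in\Lambda}\Cov_{D_j}\big(R_i(X,z),I_z\big)\Big].
\]
Summing over $i$ shows that, if the algorithm chooses this $R$, then
\[
E\,\big|\Cov_{D_j}(h(X),I_z)\big|\ge\frac1{40M}.
\]
It chooses this $R$ with probability at least $1/M$. Splitting the stratum by $h$ lowers $\Psi$ by
\[
w_j\sum_{z'\in\Lambda}\Var_{D_j}\big(E[I_{z'}\mid h]\big)\ge w_j\Cov_{D_j}(h(X),I_z)^2,
\]
where we used the Cauchy--Schwarz inequality. By Jensen's inequality, the expected decrease is at least $\theta w_j$. No split increases $\Psi$. The splitting step therefore lowers $\Psi$ by at least $\theta(\beta_t-2Mk/N)$ in expectation.

\emph{Merging.} There are now at most $2k$ cells. Let cell $l$ have mass $w_l$, label law $\nu_l$, empirical frequency vector $\hat\nu_l$ and rounded vector $\tilde\nu_l$. Given that the cell receives $N_l\ge0$ examples, $E\|\hat\nu_l-\nu_l\|^2\le2/(N_l+1)$. Hence
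\begin{equation}\label{eq:freq}
E\sum_lw_l\|\hat\nu_l-\nu_l\|^2\le4k/N .
\end{equation}
Conditional means minimize squared error, so $\Psi(\phi_{t+1})\le E\|I-\phi_{t+1}(X)\|^2$. The right side equals the value of $\Psi$ after splitting plus $\sum_lw_l\|\tilde\nu_l-\nu_l\|^2$. Since $\|\tilde\nu_l-\hat\nu_l\|^2\le4\zeta^2$, this last sum has expectation at most $8\zeta^2+8k/N$.

Adding over the rounds and using $\Psi\in[0,1]$ gives
\[
\frac1\tau\sum_{t<\tau}E[\beta_t]\le\frac1{\theta\tau}+\frac{2Mk}N+\frac{8\zeta^2}\theta+\frac{8k}{\theta N}\le\frac\epsilon{20}.
\]
Markov's inequality completes the proof.
\end{proof}

\paragraph{Theorem \ref{thm:main}}
\begin{proof}
(i) Audit with $\lambda=1/2$ and accuracy $\epsilon/8$. On a fair instance, $V_{1/2}$ vanishes on every set, so a successful run has $\hat v\le\epsilon/8$. On an $\epsilon$-unfair instance, a successful run has $\hat v\ge\epsilon/2-\epsilon/4=\epsilon/4$. Compare $\hat v$ with a threshold between these two values.

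\medskip
(ii) Put $\epsilon_0=c\epsilon^2$. Run each learner a constant number of times and keep the hypothesis with the least loss on fresh examples. This gives accuracy $2\epsilon_0$ with probability at least $0.95$.

\emph{First approach.} Learn $h_s$ from the examples with $S=s$, which occur with probability at least $\eta$. The law of $X$ given $S=s$ is at least $\eta P$ pointwise. Hence $E_P|h_s-f_s|\le\sqrt{2\epsilon_0/\eta}\le\epsilon/4$. Let
\[
W=(1-S)\big(\lambda h_1(X)-(1-\lambda)h_0(X)\big).
\]
Then
\begin{equation}\label{eq:score}
\big|E[\one_G(X)W]-V_\lambda(G)\big|\le\epsilon/4\quad\text{for every }G\subseteq\X_n .
\end{equation}
The set $\hat G=\{\lambda h_1>(1-\lambda)h_0\}$ maximizes $E[\one_G(X)W]$ over all sets.

\emph{Second approach.} Learn $\hat\pi$ from the pairs $(X,S)$ and clip it to $[\eta,1-\eta]$. Let
\[
W=\lambda SY\,\frac{1-\hat\pi(X)}{\hat\pi(X)}-(1-\lambda)(1-S)Y .
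\]
A direct calculation gives
\[
E[W\mid X]-(1-\pi)\big(\lambda f_1-(1-\lambda)f_0\big)=\lambda f_1\frac{\pi-\hat\pi}{\hat\pi}.
\]
The mean absolute value of this difference is at most $\sqrt{2\epsilon_0}/\eta=\epsilon/4$, so \eqref{eq:score} holds again. Since $|W|\le1/\eta$, we can label fresh examples by $Z\sim\Ber((1+\eta W)/2)$. Then
\[
\Pr[\one_G(X)\ne Z]=E[Z]-\eta E[\one_G(X)W].
\]
The agnostic learner thus returns a set $\hat G$ for which $E[\one_{\hat G}(X)W]$ is at least the maximum over $\C_n$ minus $2\epsilon_0/\eta$, and $2\epsilon_0/\eta\le\epsilon/2$.

In both approaches, \eqref{eq:score} gives $V_\lambda(\hat G)\ge\max_{G\in\C_n}V_\lambda(G)-\epsilon$. Take $\hat v$ to be the mean of $\one_{\hat G}(X)W$ over $O(\eta^{-2}\epsilon^{-2})$ fresh examples.

\medskip
(iii) Put $\epsilon_1=\epsilon/18$, so that $\epsilon_1^2\ge c\epsilon^2$. Apply Lemmas \ref{lem:transfer}, \ref{lem:gadget} and \ref{lem:strat} with parameter $\epsilon_1$.

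Each learner below first computes strata $\phi$ by Lemma \ref{lem:strat}. It then estimates the mean $p_j$ of the (first) label in each stratum by an empirical mean $\hat p_j$. By the argument for \eqref{eq:freq} and Markov's inequality, $O(k/\epsilon_1^2)$ examples give
\[
\sum_jw_j(\hat p_j-p_j)^2\le\epsilon_1^2/4
\]
with probability at least $0.9$. Both steps succeed with probability at least $0.8$, and the total size is $\preceq\Det(3n,c\epsilon^2)$.

\emph{Case (B): learning $\F$.} Let the target be $g\in\F_n$, with two labels per example, and use the circuit from (B). If $g$ has variance at least $\epsilon_1$ in a stratum, the conditional distribution on that stratum is an $\epsilon_1$-carrier and is exposed. Such strata have total mass at most $\epsilon_1$, so $E[\Var(g\mid\phi)]\le2\epsilon_1$. The hypothesis $h(x)=\hat p_{\phi(x)}$ satisfies
\[
E(h-g)^2=E[\Var(g\mid\phi)]+\sum_jw_j(\hat p_j-p_j)^2\le3\epsilon_1 .
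\]

\emph{Case (A): learning $\Pi$.} Use the list of Lemma \ref{lem:gadget}. It exposes every stratum in which the target $\pi$ has variance at least $16\epsilon_1$. The same hypothesis therefore has squared error at most $16\epsilon_1+\epsilon_1+\epsilon_1=\epsilon$.

\emph{Case (A): agnostically learning $\C$.} Use the same list on an arbitrary distribution of $(X,Z)$. In a stratum $j$ that is not exposed, every $G\in\C_n$ has $\Cov_{D_j}(\one_G,Z)<2\epsilon_1$. Therefore
\begin{align*}
\Pr\nolimits_{D_j}[\one_G(X)\ne Z]
&=p_j+(1-2p_j)\Pr\nolimits_{D_j}[X\in G]-2\Cov_{D_j}(\one_G,Z)\\
&\ge\min\{p_j,1-p_j\}-4\epsilon_1 .
\end{align*}
The exposed strata have total mass at most $\epsilon_1$. So the error of predicting the majority label in every stratum exceeds that of the best $G\in\C_n$ by at most $5\epsilon_1$. Using $\hat p_j$ in place of $p_j$ adds at most $2\sum_jw_j|\hat p_j-p_j|\le\epsilon_1$. The total excess error is at most $6\epsilon_1\le\epsilon$.
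\end{proof}

\paragraph{Corollary \ref{cor:union}}
\begin{proof}
A learner gives a detector by parts (i) and (ii) of Theorem \ref{thm:main}. For the converse, apply Lemma \ref{lem:transfer} with parameter $\epsilon/(2r)$. In case (B) we proceed as in the proof of part (iii).

In case (A) we use an observation of \cite{KSS}. Let $g\in\F_n$ have mean $p$ and variance $p(1-p)\ge\epsilon$ under some $Q$. One of the sets $G$ in its union has $Q(G)\ge p/r$. Since $g=1$ on $G$,
\[
\Cov_Q(\one_G,g)=Q(G)(1-p)\ge\epsilon/r .
\]
By Lemma \ref{lem:gadget}(ii), every stratum in which $g$ has variance at least $\epsilon$ is exposed. Lemma \ref{lem:strat} and the empirical stratum means then give squared error at most $3\epsilon$, as before.
\end{proof}

\paragraph{Lemma \ref{lem:rcn}}
\begin{proof}
Write labels as $\pm1$, so that $E[Z\mid X]=a\chi(X)$. Suppose first that $a$ is known. Replace $Z$ by the pair $(z_1,z_2)\in\{\pm1\}^2$ with probability
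\[
\tfrac14\big(1+z_1z_2a^2/4+(z_1+z_2)Z/2\big).
\]
These four numbers are non-negative and sum to one. Given $X$, the pair has law $\prod_{i=1}^2\frac12(1+z_ia\chi(X)/2)$. It thus consists of two independent labels for $g'=(1+a\chi/2)/2\in\F_n$. If $h$ has squared error at most $\epsilon/8$ for $g'$, then $2h-1/2$, clipped to $[0,1]$, has squared error at most $\epsilon/2$ for the target $(1+a\chi)/2$.

For unknown $a$, try all multiples of $1/(100M)$, where $M=L^{(2)}_\F(n,\epsilon/8)$. For the nearest one, the law of the sample changes by at most $0.01$ in total variation. Repeat each run a constant number of times, and return the hypothesis with the least squared loss on $O(\epsilon^{-2}\log(2M))$ fresh examples. This selection adds at most $\epsilon/2$ to the error with probability at least $0.9$.
\end{proof}

\end{document}
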